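# An Operator S-Lemma for Large Random Systems of Noncommutative Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the S-lemma for matrix-valued noncommutative polynomials evaluated at bounded self-adjoint operators. We give a condition on the quadratic part of a quadratic constraint $g$, checked by three semidefinite programs, under which every polynomial that is positive semidefinite on $\{g\succeq0\}$ has an exact certificate with no increase of degree. For $k$ independent Gaussian constraints of size $q\times q$ in $m$ variables, the condition holds with high probability if $kq^2\le cm^2$, where $c>0$ is absolute. Beyond a larger multiple of $m^2$, only the zero solution remains. For Gaussian equations $g=0$ and homogeneous quadratic objectives, we prove the S-lemma with high probability if $kq^2\le m^{2-\eta}$, for any fixed $\eta\in(0,1)$. In particular, $m^{2-\eta}$ Gaussian quadratic relations in $m$ self-adjoint unknowns have a nonzero bounded solution with high probability.

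## 1. Introduction

Let $g$ be a real quadratic form that is positive somewhere. The S-lemma says that a quadratic form which is nonnegative on $\{g\ge0\}$ dominates a nonnegative multiple of $g$ [19]. It fails for several constraints. For random quadratic systems, exactness results for semidefinite relaxations, such as [1, 2], require the number of constraints to be small compared with the number of variables.

For noncommutative polynomials, Helton [9] and McCullough [17] characterized global positivity by sums of squares. The Positivstellensatz of Helton and McCullough [12] allows constraints, but it needs boundedness and strict positivity and gives no degree bound. Helton, Klep and McCullough [10] obtained exact certificates of optimal degree for concave constraints. Operator versions are in [14, 24]. For one hereditary quadratic constraint, there is a certificate with a slack variable [11, Corollary 4.6].

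Guo, Yan and Zhi [6] proved an S-lemma for homogeneous quadratic matrix-valued polynomials in symmetric variables, with a completely positive map as multiplier. They assume that the implication $g(X)\succeq0\Rightarrow f(X)\succeq0$ holds after compression by a projection. They ask whether the projection can be removed, and what happens for nonhomogeneous polynomials. We answer the operator versions of both questions for typical $g$, in a range where the constraints may far outnumber the variables.

We use the following notation. Hilbert spaces are real, and $T$ denotes the adjoint. An *operator tuple* $X=(X_1,\dots,X_m)$ consists of bounded self-adjoint operators on one Hilbert space. We write $A\succ0$ if $A\succeq\delta\,\mathrm{Id}$ for some $\delta>0$. Consider a symmetric polynomial
$$g(x)=\sum_{i,j=1}^mB_{ij}x_ix_j+\sum_{i=1}^mB_ix_i+B_0\tag{1.1}$$
with coefficients in $\mathbb R^{q\times q}$. For a block matrix $G=(G_{ij})$, put
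$$\psi(G)=\sum B_{ij}\otimes G_{ij},\qquad \mathcal B=\sum B_{ij}\otimes E_{ij},\qquad \mathbf B=\sum B_{ij}\otimes(e_i\otimes e_j).$$
Thus $\mathcal B$ is the coefficient matrix and $\mathbf B$ is the column of all the $B_{ij}$. For a symmetric matrix $Z$ on $\mathbb R^q\otimes\mathbb R^r$, define
$$\operatorname{cost}(Z)=\inf\{\|G\| : G\succeq0\text{ on }\mathbb R^m\otimes\mathbb R^r,\ \psi(G)\succeq Z\}.$$

Our first result is deterministic.

**Theorem 1.1.** *Let $g$ be as in (1.1). Suppose that $\alpha=\operatorname{cost}(\mathrm{Id}_q)$, $\beta=\operatorname{cost}(-\mathcal B)$ and $\gamma=\operatorname{cost}(\mathbf B\mathbf B^T)$ are finite and that*
$$\beta+2\sqrt{\alpha\gamma}<1.\tag{1.2}$$
*Then $g(X)\succ0$ for some operator tuple. Moreover, for $d\ge1$ and every symmetric matrix-valued polynomial $f$ of degree at most $2d$, the following are equivalent:*

1. *For every operator tuple $X$, if $g(X)\succeq0$, then $f(X)\succeq0$.*
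2. *There are finitely many matrix-valued polynomials $s_l,p_l$ with $\deg s_l\le d$ and $\deg p_l\le d-1$ such that $f=\sum s_l^Ts_l+\sum p_l^Tgp_l$.*

For $d=1$, statement (2) says that $f-\phi g$ is a sum of squares for a completely positive map $\phi$, possibly zero, applied to the coefficients of $g$.

A *Gaussian polynomial of type $(m,k,q)$* is a direct sum of $k$ homogeneous quadratic $q\times q$ polynomials whose coefficient matrices are independent GOE matrices of order $qm$. It has $N=kq^2$ scalar entries in its diagonal blocks. *With high probability* means with probability tending to one as $m\to\infty$, uniformly over the permitted $k$ and $q$.

**Theorem 1.2.** *There is an absolute constant $c>0$ such that, if $N\le cm^2$, a Gaussian polynomial satisfies (1.2) with high probability. On this event, the conclusions of Theorem 1.1 hold for all $f$ and all choices of linear and constant terms of $g$.*

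Equations are harder, because no error can be absorbed in a positive margin.

**Theorem 1.3.** *Fix $\eta\in(0,1)$, and let $g$ be Gaussian with $N\le m^{2-\eta}$. With high probability, $g(X)=0$ for some nonzero operator tuple, and the following are equivalent for every homogeneous quadratic symmetric matrix-valued polynomial $f$:*

1. *For every operator tuple $X$, if $g(X)=0$, then $f(X)\succeq0$.*
2. *There is a linear map $\phi$, commuting with transposition, such that $f-\phi g$ is a sum of squares.*

The exponent $2$ cannot be increased, and small matrices do not provide solutions.

**Proposition 1.4.** *Let $g$ be Gaussian, put $N_+=kq(q+1)/2$, and fix $\delta>0$. With high probability:*

1. *if $N_+\ge(\frac12+\delta)m^2$, then every operator tuple with $g(X)\succeq0$ is zero;*
2. *no nonzero tuple of symmetric matrices of order $n\le N_+/(5m)$ satisfies $g(X)\succeq0$.*

For $q=1$, the existence of solutions and the case of scalar homogeneous quadratic $f$ follow from Clifford matrices, as in Tsirelson's work [23]. That argument needs forms $\sum b_{ij}x_ix_j$ with $b_{ij}=b_{ji}$.

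For $q=2$, the off-diagonal entries of $g$ are forms with independent coefficients. So Theorem 1.3 solves $m^{2-\eta}$ such relations in self-adjoint operators. This is a Hilbert space counterpart of the Golod–Shafarevich theorem [4], by which at most $m^2/4$ quadratic relations define an infinite-dimensional algebra. Earlier constructions of $*$-representations, such as [15, 20], use relations of a special shape. Subproduct systems [21] allow arbitrary homogeneous relations, but their operators are not self-adjoint.

Both of our constructions start from the two-level block matrices of [6, Section 5]. We keep adding levels, each repairing the constraint on the preceding one. The difficulty is to keep the operators bounded.

## 2. Preliminaries

### 2.1. Matrix-valued polynomials

Polynomials are evaluated by $(A\omega)(X)=A\otimes\omega(X)$, for a matrix $A$ and a word $\omega$. For any operator $R$ of matching size,
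$$\psi\big((\mathrm{Id}\otimes R)(G\otimes\mathrm{Id})(\mathrm{Id}\otimes R)^T\big)=(\mathrm{Id}\otimes R)(\psi(G)\otimes\mathrm{Id})(\mathrm{Id}\otimes R)^T.\tag{2.1}$$
For a finite family $K=(K_a)$ of operators, put
$$\|K\|_{rc}=\max\Big\{\Big\|\sum K_a^TK_a\Big\|,\Big\|\sum K_aK_a^T\Big\|\Big\}^{1/2}.$$
A scalar matrix acting on the index $a$ increases this norm by at most its operator norm.

### 2.2. Gaussian polynomials

Let $\mathcal W$ be the space of block diagonal matrices with $k$ blocks of order $q$. Choose a Frobenius orthonormal basis $w_1,\dots,w_N$ with $w_a^T=\tau_aw_a$ and $\tau_a=\pm1$. Up to an irrelevant scale, a Gaussian polynomial is
$$g=\sum_{a=1}^Nw_a\sum_{i,j}b^a_{ij}x_ix_j,\qquad b^a=\tfrac12(\Xi_a+\tau_a\Xi_a^T).$$
Here the $\Xi_a$ are independent standard Gaussian matrices, meaning that all entries are independent $N(0,1)$ variables.

### 2.3. Gaussian estimates

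We use four known results. The letter $C$ denotes absolute constants.

**(G1)** [3, Theorem II.13] For $D\ge n$, the singular values of a standard Gaussian $D\times n$ matrix lie within $\sqrt n+u$ of $\sqrt D$, with probability at least $1-2e^{-u^2/2}$.

**(G2)** [22, Theorem 4.1.1] Let $S$ be a matrix with centered jointly Gaussian entries and at most $D$ rows and columns. Put $\sigma^2=\max\{\|\mathbb ESS^T\|,\|\mathbb ES^TS\|\}$. Then $\mathbb E\|S\|\le\sigma\sqrt{2\log 2D}$ and $\mathbb P(\|S\|>u\sigma)\le2De^{-u^2/2}$.

**(G3)** ([8]; see [18, Theorem 4.4 and (4.7)]) Let $\Xi_a$ be independent standard Gaussian matrices of order at most $m$, and let $K_a$ be fixed matrices of order at most $m^2$. Then
$$\Big(\mathbb E\Big\|\sum\Xi_a\otimes K_a\Big\|^{2m}\Big)^{1/2m}\le C\sqrt m\,\|K\|_{rc}.$$
The real case follows from the complex case by taking real parts.

**(G4)** [5] Let $A$ and $B$ be compact subsets of Euclidean unit spheres. Let $w(A)$ be the expected maximum over $A$ of a standard Gaussian linear functional. For a standard Gaussian matrix $\Xi$, the 1-Lipschitz function $\min_{x\in A}\max_{y\in B}\langle y,\Xi x\rangle$ has expectation at least $w(B)-w(A)$.

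## 3. S-lemma without projection

We first show that a strict solution of the compressed inequality extends to a solution of the inequality itself.

**Lemma 3.1.** *Assume (1.2). Let $H_0,H_1$ be finite-dimensional, let $A_i$ be symmetric on $H_0$, and let $D_i:H_0\to H_1$. Suppose that*
$$g_0:=\sum B_{ij}\otimes(A_iA_j+D_i^TD_j)+\sum B_i\otimes A_i+B_0\otimes\mathrm{Id}\succ0.$$
*Then there is an operator tuple $X$ on a space containing $H_0\oplus H_1$ such that $X_i|_{H_0}=A_i+D_i$ and $g(X)\succ0$.*

*If the row $D=(D_1,\dots,D_m)$ is injective and $0\ne\xi\in H_0$, then the vectors $\omega(X)\xi$, over all words $\omega$, are linearly independent.*

*Proof.* By (1.2), there are $\lambda,\delta>0$ and matrices $M\succ0$, $G'\succeq0$, $G''\succeq0$ with
$$\psi(M)\succeq\mathrm{Id},\qquad\psi(G')\succeq-\mathcal B,\qquad\psi(G'')\succeq\mathbf B\mathbf B^T,$$
$$(\lambda+\delta)\|M\|+\|G'\|+\|G''\|/\lambda<1.\tag{3.1}$$
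Choose $\lambda_0>0$ with $g_0\succeq2\lambda_0\mathrm{Id}$. For parameters $\kappa,t\ge1$, put $a_1=t$ and $a_n=\kappa t$ for $n\ge2$. Put $\lambda_n=\lambda a_n$ for $n\ge1$.

Let $H_{n+1}=\mathbb R^m\otimes H_n$ for $n\ge1$. We define $C_n:\mathbb R^m\otimes H_n\to H_{n+1}$ recursively by $C_0=D$ and $C_n=G_n^{1/2}$. Here $G_1=(\lambda+\delta)tM\otimes\mathrm{Id}$. For $n\ge2$, with $R_{n-2}=C_{n-1}(\mathrm{Id}\otimes C_{n-2})$, we take
$$\begin{aligned}G_n={}&(\lambda+\delta)a_nM\otimes\mathrm{Id}+(\mathrm{Id}\otimes C_{n-1})(G'\otimes\mathrm{Id})(\mathrm{Id}\otimes C_{n-1})^T\\&+\lambda_{n-2}^{-1}(\mathrm{Id}\otimes R_{n-2})(G''\otimes\mathrm{Id})(\mathrm{Id}\otimes R_{n-2})^T.\end{aligned}$$

We claim that $\|G_n\|\le a_n$. This is clear for $n=1$. For $n=2$,
$$\|G_2\|\le t\big((\lambda+\delta)\|M\|\kappa+\|G'\|+\|G''\|\|D\|^2/\lambda_0\big).$$
This is at most $\kappa t$ for a large $\kappa$, which we fix independently of $t$. For $n\ge3$, induction and (3.1) give
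$$\|G_n\|\le(\lambda+\delta)\|M\|a_n+(\|G'\|+\|G''\|/\lambda)a_{n-1}\le a_n.$$

Put $C_{n,i}=C_n(e_i\otimes\cdot)$. The operators
$$X_i=A_i+\sum_{n\ge0}(C_{n,i}+C_{n,i}^T)$$
are bounded and self-adjoint on $\bigoplus_nH_n$. The blocks of $g(X)$ on and below the diagonal are as follows.

- The diagonal block at level $0$ is $g_0$.
- The diagonal block at level $n\ge1$ is $\psi(G_n)+T_n+B_0\otimes\mathrm{Id}$, where $T_n=(\mathrm{Id}\otimes C_{n-1})(\mathcal B\otimes\mathrm{Id})(\mathrm{Id}\otimes C_{n-1})^T$.
- The block from level $0$ to level $1$ does not depend on $t$. The other blocks between adjacent levels are $O(\sqrt t)$, uniformly in $n$.
- The block from level $n$ to level $n+2$ is $Y_n=(\mathrm{Id}\otimes R_n)(\mathbf B\otimes\mathrm{Id})$.

The remaining blocks below the diagonal vanish. We have $\psi(G_1)\succeq(\lambda_1+\delta t)\mathrm{Id}$, and $T_1$ does not depend on $t$. For $n\ge2$, (2.1) gives
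$$\psi(G_n)+T_n\succeq(\lambda_n+\delta t)\mathrm{Id}+\lambda_{n-2}^{-1}Y_{n-2}Y_{n-2}^T.$$
For a vector $u=(u_n)$ we also have
$$2\langle Y_nu_n,u_{n+2}\rangle\ge-\lambda_n\|u_n\|^2-\lambda_n^{-1}\|Y_n^Tu_{n+2}\|^2.$$
Adding these estimates yields
$$\langle g(X)u,u\rangle\ge\lambda_0\|u_0\|^2-O(1)\|u_0\|\|u_1\|+\big(\delta t-O(\sqrt t)\big)\sum_{n\ge1}\|u_n\|^2.$$
Hence $g(X)\succ0$ for large $t$.

If $D$ is injective, then every $C_n$ is injective, because $M\succ0$. The components in $H_n$ of the vectors $\omega(X)\xi$ with $|\omega|=n$ are then independent. Shorter words have no component in $H_n$. This proves the last assertion. ∎

*Proof of Theorem 1.1.* Apply Lemma 3.1 with $H_0=\mathbb R\xi$, $A_i=0$ and $D=sM^{1/2}$ for large $s$. We obtain $\hat X$ with $g(\hat X)\succ0$ and with all $\omega(\hat X)\xi$ independent.

The implication (2)⇒(1) is immediate. For the converse, let $f$ have size $\nu$, and let $\mathcal C$ be the cone described in (2). It is generated by the polynomials $s^Ts$ and $p^Tgp$, where $s$ is $1\times\nu$, $p$ is $q\times\nu$, and both have coefficient norm one. The functional
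$$\mu_0(h)=\sum_{l=1}^\nu\langle h_{ll}(\hat X)\xi,\xi\rangle$$
is strictly positive on this compact generating set. Therefore $\mathcal C$ is closed.

Suppose that $f\notin\mathcal C$. There is a transposition-invariant functional $\mu$, nonnegative on $\mathcal C$, with $\mu(f)<0$. After adding a small multiple of $\mu_0$, we may assume that $\mu$ is strictly positive on the generators.

Give the $1\times\nu$ polynomials of degree at most $d$ the inner product $\langle s,s'\rangle=\mu(s^Ts')$. Let $H_0$ consist of those of degree at most $d-1$, and let $H_1$ be its orthogonal complement. Left multiplication by $x_i$ on $H_0$ has the form $A_i+D_i$, with $A_i$ symmetric. The quadratic form of $g_0$ is $p\mapsto\mu(p^Tgp)$, so $g_0\succ0$.

Let $X$ be given by Lemma 3.1, and put $\xi_l=e_l^T\in H_0$. Then $\omega(X)\xi_l=\omega e_l^T$ whenever $|\omega|\le d$. Every word of $f$ is a product of two such words. So for $\zeta=\sum e_l\otimes\xi_l$ we get $\langle f(X)\zeta,\zeta\rangle=\mu(f)<0$, and (1) fails. ∎

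## 4. S-lemma of random inequalities

Write a symmetric element of $\mathcal W\otimes\mathbb R^{r\times r}$ as $Z=\sum w_a\otimes Z_a$. Put
$$\|Z\|_2=\|(Z_a)\|_{rc}=\|(\operatorname{tr}\otimes\mathrm{id})(Z^2)\|^{1/2}.$$
Bounding a preimage by this norm is the dual form of a noncommutative Khintchine inequality; compare [7].

**Lemma 4.1.** *Let $N\le m^2/100$ and $r\le m^2$, and let $I$ be a set of at least $m/3$ indices. Suppose that $Z$ is independent of the $I\times I$ submatrices $b_I^a$. With high probability, there is a symmetric $G$ with $\psi(G)=Z$ and $\|G\|\le Cm^{-3/2}\|Z\|_2$.*

*Proof.* Symmetric and skew-symmetric matrices are orthogonal, so we may treat the two values of $\tau_a$ separately. The map $e_a\mapsto b_I^a$ is then a standard Gaussian operator into a space of dimension at least $m^2/20$. In its polar decomposition $UA$, the isometry $U$ is uniformly distributed and independent of $A$. By (G1), $A\succeq(m/10)\mathrm{Id}$ with high probability.

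Put $K=A^{-1}(Z_a)$ and $G=\sum Ue_a\otimes K_a$. Then $G$ is symmetric, and $\sum_{i,j}b^a_{ij}G_{ij}=(AK)_a=Z_a$.

Let $A'$ be an independent copy of $A$. By rotation invariance, $\mathbb EA'=\kappa\,\mathrm{Id}$, and $\kappa\ge m/20$. Condition on $A$ and $Z$. By Jensen's inequality, the $L^{2m}$ norm of $\|G\|$ is at most $\kappa^{-1}$ times that of $\|\sum UA'e_a\otimes K_a\|$. The matrices $UA'e_a$ are distributed as the $b_I^a$. So (G3) and Markov's inequality give $\|G\|\le Cm^{-1/2}\|K\|_{rc}$ with high probability. Finally, $\|K\|_{rc}\le10\|Z\|_2/m$. ∎

*Proof of Theorem 1.2.* Divide the indices into halves $I'$ and $I''$. Write $B_{ij}=B'_{ij}+B''_{ij}$, where $B'$ retains exactly the coefficients with $i,j\in I'$. Lemma 4.1 applies with $I=I''$ to matrices built from $B'$, and with $I=I'$ to matrices built from $B''$. All estimates below hold with high probability.

The matrices $\sum B'_{ii}$ and $\sum B''_{ii}$ have squared Frobenius norm at most $2cm^3$. Subtract their preimages from $\mathrm{Id}_m$. For small $c$, this gives a matrix $M_0$ with
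$$\psi(M_0)=0,\qquad\tfrac12\mathrm{Id}\preceq M_0\preceq\tfrac32\mathrm{Id}.\tag{4.1}$$
If $G$ is symmetric and $\psi(G)=Z$, then $G+2\|G\|M_0\otimes\mathrm{Id}$ is a positive semidefinite preimage of $Z$. Thus $\operatorname{cost}(Z)\le Cm^{-3/2}\|Z\|_2$ whenever Lemma 4.1 applies. The cost is also monotone and subadditive.

Since $\|\mathrm{Id}\|_2=\sqrt{kq}$, we get $\alpha\le C\sqrt{kq}\,m^{-3/2}$.

By (G1), $\max_a\|b^a\|\le C\sqrt m$. So $\|\mathcal B'\|_2$ and $\|\mathcal B''\|_2$ are at most $C\sqrt{Nm}$, and $\beta\le C\sqrt N/m$.

Again by (G1),
$$\|\mathbf B'\|^2\le\Big\|\sum B_{ij}^TB_{ij}\Big\|\le m\|\mathcal B\|^2\le Cqm^2.$$
The matrix $(\operatorname{tr}\otimes\mathrm{id})(\mathbf B'\mathbf B'^T)$ is a compression of the Gram matrix of the $B_{ij}$, whose norm is at most $Cm^2$. Since $(\mathbf B'\mathbf B'^T)^2\preceq\|\mathbf B'\|^2\mathbf B'\mathbf B'^T$, we obtain $\|\mathbf B'\mathbf B'^T\|_2\le C\sqrt q\,m^2$. The same holds for $\mathbf B''$. From
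$$\mathbf B\mathbf B^T\preceq2\mathbf B'\mathbf B'^T+2\mathbf B''\mathbf B''^T$$
we conclude that $\gamma\le C\sqrt{qm}$.

Hence $\alpha\gamma\le C\sqrt N/m$ and $\beta+2\sqrt{\alpha\gamma}\le Cc^{1/4}$. This is less than one for small $c$. ∎

*Proof of Proposition 1.4.* A nonzero solution gives a nonzero matrix $M=(\langle X_i\xi,X_j\xi\rangle)\succeq0$ with $\psi(M)\succeq0$. For a solution of order $n$, this matrix has rank at most $n$.

On symmetric matrices, $-\psi$ is a standard Gaussian operator into the symmetric part of $\mathcal W$, which has dimension $N_+$. Let $B$ be the set of positive semidefinite elements of Frobenius norm one in that space. By symmetry, the positive part of a Gaussian element has mean squared norm $N_+/2$. Concentration then gives $w(B)=(1+o(1))\sqrt{N_+/2}$. We may assume $N_+\ge5m$, since otherwise there is nothing to prove.

Let $A$ be the set of $M\succeq0$ of Frobenius norm one. Then $w(A)\le\sqrt{m(m+1)/4}$. If the rank is restricted to be at most $n$, the expected norm of a GOE matrix gives $w(A)\le(1+o(1))\sqrt{2mn}$.

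In both cases $w(B)-w(A)\to\infty$. By (G4) and Gaussian concentration, with high probability each $M\in A$ has some $\Lambda\in B$ with $\langle\Lambda,\psi(M)\rangle<0$. This excludes $\psi(M)\succeq0$. ∎

## 5. S-lemma of random equations

Theorem 1.3 follows from an exact extension theorem.

**Theorem 5.1.** *Fix $\eta\in(0,1)$, and let $g$ be Gaussian with $N\le m^{2-\eta}$. With high probability, the following holds for every $\nu$ and every $G\succ0$ on $\mathbb R^m\otimes\mathbb R^\nu$ with $\psi(G)=0$. There is an operator tuple $X$ on a space containing $\mathbb R^\nu$ such that $g(X)=0$ and $X_iX_j$ compresses to $G_{ij}$.*

Projections will remove the blocks of $g(X)$ that change the level by two. A change of inner products will remove the diagonal blocks. This leads to a fixed point equation whose iteration contracts as long as each step uses new random entries. The entries eventually run out, so we finish with Newton's method.

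### 5.1. Blocks and basic estimates

Put $\delta=\eta/500$. Choose positive integers $j_0,P,r,L$, in this order, such that
$$\sum_{j\le j_0}\frac1j>\frac1\delta,\qquad P\eta>16j_0,\qquad r\eta\ge8(2P+5),\qquad L>r(P+r+2).$$
In this section $m$ is large, and "bounded" and $\lesssim$ refer to constants depending only on $\eta$. Put
$$\varepsilon_0=m^{-\eta/2}\log m,\qquad\varepsilon=m^{-\eta/4},\qquad\theta=m^{-\eta/100}.$$
Then $\theta^{-20}\varepsilon_0=o(\varepsilon)$ and $m^{5\delta}\theta=1$.

Let $h=\lfloor m/L^2\rfloor$. Rescale $g$ so that the off-diagonal entries of $b^a$ have variance $h^{-2}$. A *vertex* is a pair $v=(n,s)$ with $n\ge2$ and $s\in\mathbb Z/L$, and $n$ is its *level*. Choose $L^2$ disjoint sets of $h$ indices, and label them $I_v=I_{n,s}$, periodically in $n$ with period $L$.

Put $I_n=\bigcup_sI_{n,s}$ for $n\ge2$, and $I_1=\{1,\dots,m\}$. Let $V_n$ and $V_v$ be the corresponding coordinate spaces, and let $b_n^a$ and $b_v^a$ be the principal submatrices. We call $b_v=(b_v^a)_a$ the *block* of $v$. Let $\mathcal G_v$ be its $N\times N$ Frobenius Gram matrix.

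Define $\iota_v:\mathbb R^N\to V_v\otimes V_{n-1}$ by
$$\iota_ve_a=\Big(\frac h{|I_{n-1}|}\Big)^{1/2}\sum_{i\in I_v,\ j\in I_{n-1}}b^a_{ij}\,e_i\otimes e_j,$$
and put $\iota_n=\bigoplus_s\iota_{n,s}$. Let $\Gamma_v$ be the matrix of order $Nm$ with entries
$$\Gamma_v[(a,l),(a',i)]=\sum_{j\in I_v}b^a_{ij}b^{a'}_{jl}.$$

**Lemma 5.2.** *With high probability, for all $v$,*
$$\|\iota_v^T\iota_v-\mathrm{Id}\|,\ \|\mathcal G_v-\mathrm{Id}\|,\ \|\Gamma_v\|\lesssim\varepsilon_0,\qquad\Big\|\sum_ab^a(b^a)^T\Big\|,\ \sum_a(\operatorname{tr}b_v^a)^2\lesssim m\varepsilon_0^2.$$

*Proof.* There are boundedly many distinct conditions. The two Gram matrix estimates follow from (G1). For $\mathcal G_v$, apply it to each sign $\tau_a$ separately. For $\iota_v$ at level $2$, separate the columns in $I_v$ from the others. The last two quantities have expectation $\lesssim N/m$, so Markov's inequality applies.

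The matrix $\mathbb E\Gamma_v$ is diagonal, with entries $\lesssim1/m$. Write $\Gamma_v=\Gamma(b,b)$ with $\Gamma$ bilinear, and let $b'$ be an independent copy of $b$. Jensen's inequality and the substitution $(b\pm b')/\sqrt2$ give
$$\mathbb E\|\Gamma_v-\mathbb E\Gamma_v\|\le\mathbb E\|\Gamma(b,b)-\Gamma(b',b')\|\le2\,\mathbb E\|\Gamma(b,b')\|.$$
At the cost of a constant, replace $b'^a$ by $\Xi'_a/h$. Conditionally on $b$, the two variances in (G2) are at most
$$\frac N{h^2}\big\|(\langle b^a,b^{a'}\rangle)_{a,a'}\big\|\qquad\text{and}\qquad\frac m{h^2}\Big\|\sum_ab^a(b^a)^T\Big\|.$$
Both have expectation $\lesssim m^{-\eta}$. Now (G2) and Markov's inequality give the bound on $\Gamma_v$. ∎

We work on this event. Let $H_0$ be an infinite-dimensional separable Hilbert space. Put $H_n=V_n\otimes H_{n-1}$ for $n\ge1$, and $H_n=H_0$ for $n<0$. Identity factors on the right of tensor products will often be omitted.

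For $N$-tuples of operators, use the norm $\|K\|=m^{-1/2}\|K\|_{rc}$. For an operator $Z$ on $V_v\otimes H_{n-1}$ and a tuple $K$ on $H_{n-1}$, define
$$\Theta_v(Z)=\Big(\sum_{i,j\in I_v}b^a_{ij}Z_{ij}\Big)_a,\qquad\Lambda_vK=\sum_ab_v^a\otimes K_a.$$
Then $\Theta_v\Lambda_v=\mathcal G_v$.

**Lemma 5.3.** *We have $\|\Theta_v\|\lesssim1$ and $\|\Lambda_v\|\lesssim m\varepsilon_0$. The tuples $\Theta_v(\mathrm{Id})$ and $(b_n^a)_a$ have norm $\lesssim\varepsilon_0$. For every $Z:V_v\otimes H_{n-1}\to\mathbb R^N\otimes H_{n-2}$,*
$$\|\Theta_v(\iota_vZ)\|\lesssim\varepsilon_0\|Z\|.\tag{5.1}$$

*Proof.* The Gram matrix bound gives
$$\sum_a\|\Theta_v(Z)_a\xi\|^2\le\|\mathcal G_v\|\sum_{j\in I_v}\|Z(e_j\otimes\xi)\|^2,\tag{5.2}$$
and the same holds for transposes. This bounds $\Theta_v$. To bound $\Lambda_vK$, write it as the row $(b_v^a\otimes\mathrm{Id})_a$ times the column $(\mathrm{Id}\otimes K_a)_a$. The bounds on the two tuples are contained in Lemma 5.2.

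For (5.1), put $K=\Theta_v(\iota_vZ)$. The transposed form of (5.2) gives
$$\sum_a\|K_a^T\xi\|^2\lesssim\|Z\|^2\sum_i\|\iota_v^T(e_i\otimes\xi)\|^2\lesssim m\varepsilon_0^2\|Z\|^2\|\xi\|^2.$$
Up to the normalizing factor in $\iota_v$,
$$K_a\xi=\sum_{j\in I_{n-1}}e_j\otimes\sum_{a',\,l\in I_v}\Big(\sum_{i\in I_v}b^a_{il}b^{a'}_{ij}\Big)Z_{a'l}\,\xi.$$
The coefficient in parentheses is $\tau_a\Gamma_v[(a,j),(a',l)]$. Hence $\sum_a\|K_a\xi\|^2\le h\|\Gamma_v\|^2\|Z\|^2\|\xi\|^2$. ∎

### 5.2. Projections and locality

Let $U,U'$ be finite-dimensional. An operator $x:U\otimes H_n\to U'\otimes H_n$ has *depth at most $j$ over $H_n$* if $x=x_0\otimes\mathrm{Id}_{H_{n-j}}$. Define
$$|x|_n=\inf\Big\{\sum_{j\ge0}\theta^{-j}\|x_j\| : x=\sum_jx_j,\ x_j\text{ of depth at most }j\Big\},$$
and likewise for tuples. This norm is submultiplicative and dominates $\|x\|$. When both norms make sense, $|x|_n\le|x|_{n+1}\le\theta^{-1}|x|_n$. An operator of depth at most $j$ needs no deeper terms in the infimum, as one sees by compressing $H_{n-j}$ to a product unit vector.

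Set $F_1=\mathrm{Id}$. For $n\ge2$, define
$$J_n=(\mathrm{Id}\otimes F_{n-1})\iota_n:\mathbb R^{NL}\otimes H_{n-2}\to H_n,\qquad F_n=\mathrm{Id}-J_n(J_n^TJ_n)^{-1}J_n^T.\tag{5.3}$$
These operators are direct sums over $s$, with summands $J_v$ and $F_v$. Let $\bar F_n$ be obtained by restarting (5.3) from the identity at level $\max\{1,n-r\}$.

The next lemma rests on the near orthogonality of neighbouring relations. The same property underlies finite-size gap criteria for spin chains; see [16].

**Lemma 5.4.** *The recursion (5.3), started from the identity at any level, is well defined. The operators $J_n$, $(J_n^TJ_n)^{-1}$ and $F_n$ have $|\cdot|_{n-2}$ norm at most $3$. Moreover, $\|F_n-\bar F_n\|\le\varepsilon^{r/2}$.*

*Proof.* At the first step, $J_n=\iota_n$. At later steps, substituting (5.3) at level $n-1$ gives
$$J_n=\iota_n-\big(\mathrm{Id}\otimes J_{n-1}(J_{n-1}^TJ_{n-1})^{-1}\big)\,\Delta_n\,(\mathrm{Id}\otimes F_{n-2}),\tag{5.4}$$
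where $\Delta_n=(\mathrm{Id}_{V_n}\otimes\iota_{n-1}^T)(\iota_n\otimes\mathrm{Id}_{V_{n-2}})$. The $L^2$ components of $\Delta_n$ are bounded multiples of submatrices of the matrices $\Gamma_u^T$. So $\|\Delta_n\|\lesssim\varepsilon_0$.

By induction, $|J_n-\iota_n|_{n-2}\lesssim\theta^{-4}\varepsilon_0=o(1)$. A Neumann series gives the asserted bounds.

By (5.4), the operator norm distance between two versions of $J_n$ is $\lesssim\varepsilon_0$ times the sum of the distances at the two preceding levels. The first two distances after a restart are $\lesssim\varepsilon_0$. After $r$ steps the distance is $\lesssim\varepsilon_0^{r/2}$, which proves the last assertion. ∎

### 5.3. The fixed point equation

Given $G$ as in Theorem 5.1, identify $H_0$ with $\mathbb R^\nu\otimes\ell^2$. Let $W=(W_v)$ be a family of self-adjoint operators on the spaces $V_v\otimes H_{n-1}$, with $\|W\|:=\sup_v\|W_v\|\le\frac12$. For $t>0$, put
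$$p_0=t^3\mathrm{Id},\qquad p_1=tG\otimes\mathrm{Id},\qquad p_n=\mathrm{Id}+\bigoplus_sW_{n,s}\quad(n\ge2).$$
For $\xi\in H_{n-1}$, let
$$C_i\xi=p_n^{1/2}F_n(e_i\otimes p_{n-1}^{-1/2}\xi)\ \text{ if }i\in I_n,\qquad C_i\xi=0\ \text{ otherwise}.$$
Then $X_i=C_i+C_i^T$ defines an operator tuple on $\bigoplus_{n\ge0}H_n$.

Since $F_nJ_n=0$, we have $\sum b^a_{ij}C_iC_j=0$. Transposition gives $\sum b^a_{ij}C_i^TC_j^T=0$. On $H_0$ we have $C_i^TC_j=t^{-2}G_{ij}\otimes\mathrm{Id}$, so $g(X)$ vanishes at level $0$. For $n\ge2$, it vanishes at level $n-1$ exactly when
$$\sum_s\Theta_{n,s}\big(F_{n,s}(\mathrm{Id}+W_{n,s})F_{n,s}\big)+T_n=0,\tag{5.5}$$
where
$$T_n=\big(p_{n-1}F_{n-1}(b^a_{n-1}\otimes p_{n-2}^{-1})F_{n-1}p_{n-1}\big)_a.$$

Define
$$R_v(Z)=\mathcal G_v^{-1}\Theta_v(Z)-\Theta_v\big(F_v(\mathrm{Id}+Z)F_v\big),$$
$$K_{n,s}(W)=R_{n,s-1}(W_{n,s-1})-\mathbf 1_{s=0}\,T_n,\qquad\Psi(W)_v=\Lambda_vK_v(W).$$
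The $a$-th component of $K_v(W)$ has the same symmetry as $b^a$. So $\Psi$ preserves self-adjointness.

If $\Psi(W)=W$, then $\mathcal G_v^{-1}\Theta_v(W_v)=K_v(W)$. Summing the definition of $K_{n,s}$ over $s$ then gives (5.5). It therefore suffices to find a fixed point of $\Psi$.

Define $\bar K_v$ and $\bar\Psi$ by replacing $F$ with $\bar F$ and omitting $T_2$ and $T_3$. These maps depend on neither $G$ nor $t$. The omitted terms and their derivatives tend to zero as $t\to\infty$. So Lemmas 5.3 and 5.4 show that, for $t$ sufficiently large,
$$\|\Psi(W)-\bar\Psi(W)\|,\ \|\Psi'(W)-\bar\Psi'(W)\|\le m\varepsilon^{r/2}\qquad(\|W\|\le\tfrac12).\tag{5.6}$$

For an object attached to a vertex of level $n$, write $|\cdot|$ for $|\cdot|_{n-1}$. Put $|W|=\sup_v|W_v|$.

**Lemma 5.5.** *Let $v$ have level $n$, and let $|W|,|W'|\le1/(2L)$. Then:*

1. *$|\bar K_v(0)|\le\varepsilon$ and $|\bar K_v(W)-\bar K_v(W')|\le\varepsilon|W-W'|$.*
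2. *The derivative of $\bar K_v$ with respect to $W_u$, at $W$, has the form $\sum_{j\ge2}\mathcal E_j$ with $\|\mathcal E_j\|\le\varepsilon\theta^j$. Here $\mathcal E_j$ is a linear map between finite-dimensional spaces, tensored with the identity map on the operators on $H_{n-1-j}$. The derivative vanishes unless $u$ has level $n$, $n-1$ or $n-2$.*

*Also, the first two derivatives of $\bar\Psi$ have norm at most $m$ on $\|W\|\le\frac12$.*

*Proof.* We omit the bars. With $Q_v=\mathrm{Id}-F_v$,
$$R_v(Z)=(\mathcal G_v^{-1}-\mathrm{Id})\Theta_v(Z)-\Theta_v(\mathrm{Id})+\Theta_v\big(Q_v(\mathrm{Id}+Z)\big)+\Theta_v\big(F_v(\mathrm{Id}+Z)Q_v\big).$$
Let $F'$ be the preceding projection in the restarted recursion. Then
$$\Theta_v(Q_vZ)=F'\,\Theta_v\big(\iota_v(J_v^TJ_v)^{-1}J_v^TZ\big),$$
and $\Theta_v(ZQ_v)$ is treated by transposition.

Consequently, each term of $K_v$ contains one of
$$(\mathcal G_u^{-1}-\mathrm{Id})\Theta_u,\qquad\Theta_u(\mathrm{Id}),\qquad Z\mapsto\Theta_u(\iota_uZ),\qquad(b^a_{n-1})_a,$$
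with $u$ of level $n$. By Lemmas 5.2 and 5.3, each of these has norm $\lesssim\varepsilon_0$, and each acts trivially on $H_{n-2}$.

The other operations are at most seven left or right multiplications by factors $F$, $J$, $J^T$, $(J^TJ)^{-1}$, $\mathrm{Id}+W_u$ or $p^{\pm1}$. Their weighted norms over $H_{n-3}$ are bounded, by Lemma 5.4 and a Neumann series for $p^{-1}$. Passing to $H_{n-1}$ costs at most $\theta^{-2}$ for each factor. Since $\theta^{-20}\varepsilon_0=o(\varepsilon)$, submultiplicativity and telescoping give (1).

For (2), differentiate the products, expand each remaining factor by depth, and group the terms by their largest depth. Terms of depth less than two are included in $\mathcal E_2$. These formulas and bounds also apply to arguments that are not self-adjoint.

The last assertion follows from the same products, estimated in operator norm, and from $\|\Lambda_v\|\lesssim m\varepsilon_0$. ∎

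### 5.4. Independence along short paths

Draw an arrow $u\to v$ from $u=(n',s')$ to $v=(n,s)$ if $u=(n,s-1)$ or $n-r\le n'<n$. Then $\bar K_v$ depends only on $W_u$ and $b_u$ for $u\to v$, and on entries of the $b^a$ outside all blocks. Indeed, $\iota_n$ involves no block when $n\ge3$, while $\iota_{2,s}$ involves only the block of $(2,s)$.

The choice of $L$ has the following consequence.

> **(I)** If there is a path of length between $1$ and $P+r+2$ from $u$ to $v$, then $I_u\cap I_v=\emptyset$.

Let $K$ be a tuple of bounded depth that is independent of $b_v$. Its components are effectively matrices of order $m^{O(1)}$. Conditionally on $K$, the variance of $\Lambda_vK$ in (G2) is $\lesssim\|K\|^2$. Therefore
$$\|\Lambda_vK\|\le(\log m)\|K\|\tag{5.7}$$
outside an event whose probability is smaller than any negative power of $m$.

We apply (5.7) before intersecting with the event of Lemma 5.2, and set a tuple equal to zero if it is undefined. Decompositions by depth are chosen as measurable functions of the operators being decomposed, so they preserve independence. Apart from boundedly many initial levels, the objects below are periodic in $n$. Hence only polynomially many instances of (5.7) are needed, and they hold simultaneously with high probability.

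**Lemma 5.6.** *With high probability, there is a family $W^*$, independent of $G$ and $t$, such that*
$$\|W^*\|=o(1),\qquad\|\bar\Psi(W^*)-W^*\|\le\varepsilon^{r/2},\qquad\|\bar\Psi'(W^*)^P\|\le\tfrac12.$$

*Proof.* Put $W^{(0)}=0$ and $W^{(l+1)}=\bar\Psi(W^{(l)})$ for $0\le l\le r$. These families have bounded depth. The only blocks involved in $\bar K_v(W^{(l)})$ are those of vertices with a path of length between $1$ and $l+1$ to $v$. By (I), this tuple is independent of $b_v$.

Apply (5.7) to nearly optimal decompositions of $\bar K_v(0)$ and of the successive differences. Lemma 5.5(1) gives inductively
$$|W^{(l+1)}-W^{(l)}|\le(2\varepsilon\log m)^{l+1}.$$
Thus $W^*=W^{(r)}$ satisfies $|W^*|=o(1)$ and the first two assertions.

Expand $\bar\Psi'(W^*)^P$ using Lemma 5.5(2). Each coordinate is a sum of boundedly many products
$$\Pi=\Lambda_{v_P}\mathcal E^{(P)}_{j_P}\cdots\Lambda_{v_1}\mathcal E^{(1)}_{j_1},$$
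taken along paths $v_0\to v_1\to\dots\to v_P$.

Fix one product. Put $S=\sum_lj_l$ and $\sigma_j=\#\{l:j_l>j\}$. Since $\sum_{j\ge1}\sigma_j\le S$, the choice of $j_0$ gives some $j\le j_0$ with
$$j\sigma_j\le\delta S.\tag{5.8}$$
Call step $l$ *long* if $j_l>j$. A long step has norm at most $m\varepsilon\theta^{j_l}$. The remaining steps form at most $\sigma_j+1$ runs of consecutive steps.

Consider a run whose first step ends at level $n$. Levels do not decrease along a path, so the whole run acts as the identity on the operators on $H_{n-1-j}$. Its argument is a matrix of order at most $m^{j+1}$ with such operators as entries. The norm of the run is therefore at most the sum of the norms of its values on the matrix units. There are at most $m^{4j}$ of these.

Follow one matrix unit through the run. By (I), the tuple to which $\Lambda_{v_l}$ is applied is independent of $b_{v_l}$. So (5.7) applies at every step, and the run has norm at most
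$$m^{4j}\prod_{l\text{ in the run}}\big(\varepsilon\theta^{j_l}\log m\big).$$

Multiplying the bounds for the runs and the long steps, and using (5.8), we get
$$\|\Pi\|\le m^{4j(\sigma_j+1)+\sigma_j}\theta^S(\varepsilon\log m)^P\le m^{4j_0}(m^{5\delta}\theta)^S(\varepsilon\log m)^P.$$
This tends to zero, because $m^{5\delta}\theta=1$ and $P\eta>16j_0$. ∎

Using spatial decay to transfer an invertibility estimate between norms is an idea familiar from Wiener-type lemmas such as [13]. Here the point is that the loss $m^{4j_0}$ does not depend on $P$.

### 5.5. Proofs of the theorems

*Proof of Theorem 5.1.* The events of Lemmas 5.2 and 5.6 do not depend on $\nu$ or $G$. Put $\mathcal L=\bar\Psi'(W^*)$. Since $\|\mathcal L\|\le m$ and $\|\mathcal L^P\|\le\frac12$, we have $\|(\mathrm{Id}-\mathcal L)^{-1}\|\le m^P$.

Choose $t$ so that (5.6) holds, and note that $\varepsilon^{r/2}\le m^{-2P-5}$. On the closed ball of radius $\varrho=m^{-P-2}$ about $W^*$, consider the map
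$$W\longmapsto W+(\mathrm{Id}-\mathcal L)^{-1}\big(\Psi(W)-W\big).$$
Its derivative is $(\mathrm{Id}-\mathcal L)^{-1}(\Psi'(W)-\mathcal L)$, which has norm at most
$$m^P(m\varrho+m^{-2P-4})\le\tfrac12.$$
It moves $W^*$ by at most $2m^{-P-4}\le\varrho/2$. By the contraction principle, $\Psi$ has a fixed point in the ball.

The tuple $X$ of Section 5.3 now satisfies $g(X)=0$, and $tX$ has the required compression. ∎

*Proof of Theorem 1.3.* With high probability, both (4.1) and the conclusion of Theorem 5.1 hold. Taking $G=M_0$ gives a nonzero solution. The implication (2)⇒(1) is immediate.

Assume (1), and let $f=\sum A_{ij}x_ix_j$ have size $\nu$. Put $\mathcal A=(A_{ij})$, and let $\mathcal S$ be the space of symmetric $G$ on $\mathbb R^m\otimes\mathbb R^\nu$ with $\psi(G)=0$. For a positive definite $G\in\mathcal S$, take $X$ from Theorem 5.1 and put $\zeta=\sum_{l\le\nu}e_l\otimes e_l$. Then
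$$\langle\mathcal A,G\rangle=\langle f(X)\zeta,\zeta\rangle\ge0.$$

The space $\mathcal S$ contains the positive definite matrix $M_0\otimes\mathrm{Id}$. By semidefinite duality, $\mathcal A$ is the sum of a positive semidefinite matrix and an element of
$$\mathcal S^\perp=\Big\{\sum b^a\otimes Z_a : Z_a^T=\tau_aZ_a\Big\}.$$
Define $\phi(w_a)=Z_a$, and let $\phi$ vanish on $\mathcal W^\perp$. Then $f-\phi g$ has a positive semidefinite coefficient matrix. Factoring this matrix writes $f-\phi g$ as a sum of squares. ∎

## 6. Some discussions

Strict feasibility alone cannot replace (1.2) in Theorem 1.1.

**Example 6.1.** Let
$$g=x^2-y^2-1,\qquad f=\begin{pmatrix}x^2-1&xy\\yx&y^2+1\end{pmatrix}.$$
If $g(X,Y)\succeq0$, then $X$ is invertible and $X^{-2}\preceq(\mathrm{Id}+Y^2)^{-1}$. The Schur complement $X(\mathrm{Id}+Y^2)^{-1}X-\mathrm{Id}$ is therefore positive semidefinite, and so is $f(X,Y)$.

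Suppose that $f-\Lambda g$ is a sum of squares for some $\Lambda\succeq0$. Its constant term gives $\Lambda_{11}\ge1$, and its $x^2$ coefficient gives $\Lambda\preceq E_{11}$. Hence $\Lambda=E_{11}$. But $f-E_{11}g$ is indefinite at $(x,y)=(2,1)$. ∎

Three questions remain open here.

First, our solutions act on infinite-dimensional spaces. Proposition 1.4 excludes small matrices, but it does not decide whether large matrices suffice in Theorems 1.2 and 1.3. We make no claim about the matrix form of the question in [6].

Second, we do not know what happens for inequalities between the ranges of Theorem 1.2 and Proposition 1.4(1).

Third, Theorem 1.3 requires $N\le m^{2-\eta}$ and homogeneous quadratic $f$. We do not know whether it extends to $N\le cm^2$ or to arbitrary $f$.
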